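# Which Invariances Make High-Dimensional Bayesian Optimisation Tractable?

Claude

*Autonomous unpublished manuscript*

## Abstract

Bayesian optimisation (BO) of a function of $d$ variables can require a number of samples exponential in $d$. We ask which known invariances remove this cost. We treat every symmetry group $G$ of the cube, using the group-averaged squared exponential kernel normalised to unit variance. We show that the only way to avoid it is to have *exchangeable components*: copies of a set of variables that can be permuted among themselves. For every $G$, any algorithm needs $\exp(\Omega(w(G)))$ samples, where $w(G)$ is the number of variables left when exchangeable copies are counted once. For transitive groups we obtain a classification. The sample complexity is quasi-polynomial in $d$ if and only if the variables form polylogarithmically many families of exchangeable components of bounded size. In that case we determine its logarithm up to a constant factor, and give a quasi-polynomial-time algorithm that never sums over the group. No group gives polynomial sample complexity: the best possible is $d^{\Theta(\log d/\log\log d)}$.

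## 1 Introduction

Bayesian optimisation is used to design systems that are expensive to evaluate, including fusion reactor actuators [1], wireless networks [2] and wind farms [3]. These problems have many parameters, but they also have many symmetries. Relabelling identical actuators, for example, leaves the objective unchanged.

Brown, Cioba and Bogunovic [1] study BO with a kernel averaged over a known group $G$, and give sample complexity bounds that improve by a power of $|G|$. The constants in such bounds depend on the dimension $d$. On the cube, where $|G|\le 2^d d!$, these constants can conceal the entire gain. The bounds therefore do not say whether a given symmetry makes a high-dimensional problem feasible.

We answer this question with bounds that are uniform in both $d$ and $G$. The order of the group turns out to be a poor guide. Permuting blocks of three coordinates gives quasi-polynomial sample complexity, whereas the much larger group $S_{\sqrt d}\wr S_{\sqrt d}$ still requires $e^{\Omega(\sqrt d)}$ samples. Our main result is an inverse theorem: whenever optimisation is sample efficient, $G$ must contain alternating groups that permute identical components.

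### 1.1 Related work

**Invariant bandit optimisation.** Besides [1], regret bounds under finite groups are known for Lipschitz bandits [4] and on quotient manifolds [5], in fixed dimension. Bardou et al. [2] observe empirically that averaged kernels can degrade as the group grows.

**Invariant kernel methods.** The gain from invariance in regression is quantified in fixed dimension in [6, 7], and for groups such as cyclic shifts in growing dimension in [8]. Weimar [9] shows that permutation symmetry can make linear tensor product problems tractable. That is the closest precedent we know for our upper bound. We know of no earlier converse covering arbitrary groups.

**Regret bounds.** We use the information gain of [10], the variance reduction analysis of [11], and a change of measure as in [12]. Ma and Scarlett [13] relate minimax regret to information gain for general kernels. Our task is to determine how these quantities depend on $d$ and $G$.

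**Permanents and permutation groups.** Our upper bounds use a permanent inequality of the kind proved by Han and Niles-Weed [14], and Barvinok's zero-free theorem and interpolation method [15]. Our lower bound is related to the theorem of Babai and Pyber [16] that a group with few orbits on subsets has a large alternating composition factor. We need alternating *subgroups* that move nothing outside their own family. This part of the argument is in the spirit of Babai's unaffected stabiliser theorem [17] and of Ziegler's splitting theorem for finite covers, and it uses Bochert's commutator trick.

### 1.2 Contributions

- We prove a lower bound for every symmetry group of the cube, showing that the curse of dimensionality persists in the variables that remain once exchangeable copies are identified (Theorem 2).
- We prove an upper bound for every such group, with nearly optimal dependence on the accuracy (Theorem 1).
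- For groups whose orbits on the coordinates have polynomial size, we characterise quasi-polynomial sample complexity, determine its exponent up to constants, and show that it is equivalent to quasi-polynomial running time (Theorem 3 and Corollary 1).

## 2 Problem statement

Let $\mathcal X=[-1,1]^d$. Its isometries form the group $W_d$ of signed permutations of the coordinates. Let $G\le W_d$ be any subgroup. Unless stated otherwise, $k(x,y)=\exp(-\|x-y\|^2/2\ell^2)$ is the squared exponential (SE) kernel with fixed lengthscale $\ell$. We also consider the product Matérn kernel $\prod_j k_\nu(x_j,y_j)$. Define
$$k_G(x,y)=\frac1{|G|}\sum_{g\in G}k(gx,y),\qquad \bar k_G(x,y)=\frac{k_G(x,y)}{\sqrt{k_G(x,x)\,k_G(y,y)}}.$$

The kernel $k_G$ is that of [1]. We normalise it because averaging also shrinks amplitudes. For cyclic shifts, the mean of $k_G(x,x)$ over the cube is $1/d+O(e^{-cd})$, so every function in the unit ball of $k_G$ is nearly zero on most of the domain. With $\bar k_G$, the range of possible values is the same at every point and for every group.

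The objective $f$ has norm at most $B$ in the reproducing kernel Hilbert space (RKHS) of $\bar k_G$. The learner knows $k$ and $G$. In round $t$ it selects $x_t$ and observes $y_t=f(x_t)+\eta_t$, with independent $\eta_t\sim\mathcal N(0,\sigma^2)$. After $T$ rounds it reports $\hat x$ and incurs simple regret $r_T=\max f-f(\hat x)$.

For $0<\epsilon\le B/2$ and $0<\delta\le1/4$, let $T^*(G)$ be the least $T$ for which some algorithm achieves $r_T\le\epsilon$ with probability at least $1-\delta$ for every such $f$. We write
$$S=\frac{B^2+\sigma^2\log(1/\delta)}{\epsilon^2},\qquad \lambda=\frac{\log d}{\log\log d}.$$

**Definition 1 (Exchangeable components).** An $n\times m$ *family* of $G$ is a set of $nm$ coordinates arranged in $n$ rows and $m$ columns with the following property. After reversing the signs of some coordinates, every even permutation of the rows, acting trivially on all other coordinates, belongs to $G$. A *decomposition* is a partition of the coordinates into families, of shapes $n_i\times m_i$. Minimising over decompositions, set
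$$w(G)=\min\sum_i m_i,\qquad R(G)=\min\sum_i\lambda^{m_i}\log d .$$

A row represents one component and a column represents one of its parameters. A single coordinate is always a $1\times1$ family, so decompositions exist.

Throughout, $c,C>0$ depend only on the kernel parameters and on any parameters declared fixed, and $d$ exceeds a threshold of the same kind. None of these depends on $G$.

## 3 Sample complexity bounds in growing dimension

### 3.1 Bayesian optimisation of invariant functions

Let $\hat f_t$ and $s_t^2$ be the Gaussian process posterior mean and variance for the kernel $\bar k_G$ with regulariser $1$. *Maximum variance reduction* (MVR) [11] queries $x_t\in\arg\max s_{t-1}$ and reports $\hat x\in\arg\max\hat f_T$. The maximum information gain is
$$\gamma_T^G=\sup_{x_1,\dots,x_T}\tfrac12\log\det\big(I+[\bar k_G(x_i,x_j)]\big).$$

Both of our bounds pass through one spectral quantity. Take a finite list of points $x_i$ with weights $v_i>0$, and let $\mu_1\ge\mu_2\ge\cdots$ be the eigenvalues of $[v_ik_G(x_i,x_j)v_j]$. For $0<q\le1$, define
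$$Z_q(G)=\sup\sum_j(\mu_j/\mu_1)^q,\qquad Z(G)=Z_1(G),$$
with the supremum over all weighted lists. Multiplying the kernel by $h(x)h(y)$, for a positive function $h$, does not change $Z_q$.

**Proposition 1 (Spectral complexity).** *The following hold for the SE and product Matérn kernels.*

1. *If $H\le G$, then $Z_q(G)\le Z_q(H)$ and $Z(H)\le[G:H]\,Z(G)$.*
2. *If $G$ preserves each part of a partition of the coordinates, and induces the groups $G_i$ on the parts, then $Z(G)\ge\prod_iZ(G_i)$.*
3. *$\gamma_T^G\le Z_q(G)\,T^q/(2q)$.*
4. *If $Z(G)\ge32$, then $T^*(G)\ge\sigma^2Z(G)/(8\epsilon^2)$.*

*Proof.* See Appendix A.1. ∎

The normalised RKHS balls of different groups need not be nested. Part 1 allows us to compare groups nonetheless.

### 3.2 Upper bounds on sample complexity

**Theorem 1 (Upper bound for every group).** *Fix $p\in(0,1/2]$. For every $G\le W_d$ and every $T$,*
$$\gamma_T^G\le e^{CR(G)}\,T^p .$$
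*MVR achieves $r_T\le\epsilon$ with probability at least $1-\delta$ whenever $T\ge e^{CR(G)}S^{1+p}$.*

*Proof.* See Appendix A.2. ∎

MVR must evaluate a sum over $G$, which is the bottleneck identified in [1]. It must also maximise a function of $d$ variables. Both operations can be avoided.

**Theorem 3 (Running time).** *Fix $m$. Given a decomposition of $G$ into $r$ families with at most $m$ columns each, one can achieve $r_T\le\epsilon$ with probability at least $1-\delta$ using at most*
$$S\exp\big(Cr\log^{m+2}(dB/\epsilon)\big)$$
*queries and arithmetic operations.*

*Proof.* See Appendix A.4. ∎

### 3.3 Lower bounds on sample complexity

**Theorem 2 (Sample efficiency forces exchangeability).**

*(a) For every $G\le W_d$,*
$$T^*(G)\ge\frac{\sigma^2}{\epsilon^2}\exp\Big(\max\big\{c\,w(G),\ \ c\lambda\log d,\ \ cd-\log|G|\big\}\Big).$$
*The same holds for the product Matérn kernel, with $\lambda\log d$ replaced by $d^{1/(2\nu+3)}$.*

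*(b) Fix $\alpha>0$ and an integer $a\ge1$. For the SE kernel, if every orbit of $G$ on the coordinates has at least $d^\alpha$ elements, then*
$$T^*(G)\ge\frac{\sigma^2}{\epsilon^2}\exp\big(c\min\{R(G),\log^ad\}\big).$$

*Proof.* See Appendix A.3. ∎

**Corollary 1 (Classification).** *Fix $B,\sigma,\epsilon,\delta$ and $\alpha>0$. Let $G_d\le W_d$ be groups whose orbits on the coordinates all have at least $d^\alpha$ elements, for instance transitive groups. The following are equivalent.*

1. *$T^*(G_d)\le\exp(\log^{O(1)}d)$.*
2. *$G_d$ has a decomposition into $\log^{O(1)}d$ families, each with $O(1)$ columns.*
3. *Some algorithm, which may depend on $G_d$, succeeds with $\exp(\log^{O(1)}d)$ queries and arithmetic operations.*

*When they hold, $\log T^*(G_d)=\Theta(R(G_d))$.*

*Proof.* Statement 2 says exactly that $R(G_d)\le\log^{O(1)}d$. Theorem 2(b), with $a$ sufficiently large, shows that 1 implies 2. Theorem 3 shows that 2 implies 3, and 3 implies 1 trivially. The last claim combines Theorems 1 and 2(b). ∎

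For the product Matérn kernel, Theorem 2(a) shows that no group gives quasi-polynomial sample complexity.

## 4 Examples

The table lists consequences for the SE kernel with $B,\sigma,\epsilon,\delta$ fixed.

| Invariance | $\log T^*(G)$ |
|---|---|
| All permutations, with or without sign changes | $\Theta(\log^2d/\log\log d)$ |
| Permutations of blocks of fixed length $b$, as in [1] | $\Theta(\log^{b+1}d/(\log\log d)^b)$ |
| Sets of sets, $S_{\sqrt d}\wr S_{\sqrt d}$ | between $c\sqrt d$ and $C\sqrt d\log^2d$ |
| Any solvable group, such as shifts or binary tree symmetries | $\Omega(d)$ |
| Relabelling the vertices of a graph with $d$ edge weights, one per pair of vertices | $\Omega(d)$ |

The upper bounds follow from Theorem 1. The lower bounds in the first three rows follow from Proposition 1 and Lemmas 2 and 3 below. A solvable group has no family with five rows, so $w(G)\ge d/4$. In the last row $\log|G|=o(d)$.

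The second row quantifies the block subgroups proposed in [1] as a cheap substitute for the full permutation group. Assuming only block invariance keeps the problem quasi-polynomial, but each extra coordinate per block multiplies $\log T^*$ by a factor of order $\log d/\log\log d$.

## 5 Limitations

The lower bounds rely on the normalisation of the kernel, and the lengthscale is fixed as $d$ grows. The isotropic Matérn kernel is not a product over coordinates and is not covered. For general groups our exponents $w(G)$ and $R(G)$ can be far apart when components have many parameters, and the equivalence in Corollary 1 assumes large orbits. The constants are not optimised, so the results describe scaling and do not predict budgets at small $d$.

## 6 Conclusion

We have bounded the sample complexity of invariant BO uniformly over the symmetry groups of the cube. A symmetry can remove the exponential dependence on dimension only if it contains permutations of identical components. For transitive groups, having few families of small components is both necessary and sufficient for quasi-polynomial cost, in samples and in time.

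## A Proofs

Let $\Psi(x)$ be the unit feature vector of $\bar k_G$. The matrix $[v_i\bar k_G(x_i,x_j)v_j]$ has the same nonzero eigenvalues as the operator $\sum_iv_i^2\Psi(x_i)\Psi(x_i)^\top$.

For the SE kernel we may replace $k$ by $K(x,y)=e^{\langle x,y\rangle/\ell^2}$, since this changes neither $\bar k_G$ nor $Z_q$. We write $K_G$ for its group average.

### A.1 Proof of Proposition 1 (spectral complexity)

**Part 1.** Let $M=[v_ik_G(x_i,x_j)v_j]$. Let $M'$ be the matrix of $k_H$ on the list $(gx_i)_{g\in G,\,i}$ with weights $v_i/\sqrt{|G|}$. The average of $k_H(gx_i,hx_j)$ over $h\in G$ is $k_G(x_i,x_j)$. Hence $M'$ acts as $M$ on vectors that depend only on $i$, and the spectrum of $M'$ contains that of $M$.

Both matrices have positive entries. The Perron vector of $M$ lifts to a positive eigenvector of $M'$, so their largest eigenvalues coincide. Thus $Z_q(G)\le Z_q(H)$.

Averaging over a group is the orthogonal projection onto its invariant functions [1, Proposition 1], so $k_H-k_G$ is positive semidefinite. Also $k_G(x,x)\ge k_H(x,x)/[G:H]$, because $k>0$. On a given weighted list, passing from $H$ to $G$ therefore does not increase $\mu_1$ and divides the trace by at most $[G:H]$.

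**Part 2.** We have $G\le\prod G_i$, and the kernel of $\prod G_i$ is the tensor product of the kernels $k_{G_i}$. On products of weighted lists, both the trace and $\mu_1$ multiply. Now apply Part 1.

**Part 3.** Use $\log(1+\mu)\le\mu^q/q$ and $\mu_1\le T$.

**Part 4.** Note that $Z(G)\le1/\min\bar k_G<\infty$. Choose a list for $\bar k_G$ with $\sum v_i^2=1$ and $\mu_1\le2/Z(G)$. Let $X=x_i$ with probability $v_i^2$. Then $\mathbb E\,\bar k_G(x,X)^2\le\mu_1$ for every $x$.

Take the objective $2\epsilon\,\bar k_G(\cdot,X)$, which has norm at most $B$. An algorithm succeeds exactly when $\bar k_G(\hat x,X)\ge1/2$. If it is run on the zero function instead, this event has probability at most $4\mu_1\le1/4$.

By the chain rule, the Kullback–Leibler divergence of the zero-function experiment from the true one is at most $2T\epsilon^2\mu_1/\sigma^2$. If the success probability is at least $3/4$, Pinsker's inequality makes this divergence at least $1/2$. Hence $T\ge\sigma^2/(4\epsilon^2\mu_1)$. ∎

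### A.2 Proof of Theorem 1: upper bound on sample complexity

#### A.2.1 A single family

**Lemma 1.** *Fix $q\in(0,1/2]$. Let $A_n$ permute the rows of an $n\times m$ array, where $n\le d$. In a suitable orthonormal basis, the unit feature vectors of $\bar k_{A_n}$ satisfy*
$$\sum_o\sup_x|\Psi_o(x)|^{2q}\le\exp(C\lambda^m\log d).$$

*Proof.* We first record a permanent inequality (compare [14]). Let $F$ be the Gram matrix of $b_1,\dots,b_n\in\mathbb R^n$, let $\mu_j$ be the eigenvalues of $F/n$, and let $\zeta$ be a standard complex Gaussian vector. Wick's formula and the AM–GM inequality give
$$\operatorname{per}F=\mathbb E\prod_i|\langle b_i,\zeta\rangle|^2\le\mathbb E\Big(\sum_j\mu_j|\zeta_j|^2\Big)^n=n!\sum_{t_1+\dots+t_n=n}\ \prod_j\mu_j^{t_j}.\tag{1}$$

*Weights.* A row $z\in[-1,1]^m$ has features $\phi_\beta(z)=z^\beta/(\ell^{|\beta|}\sqrt{\beta!})$, for $\beta\in\mathbb N^m$. Put
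$$C_0=e\,4^{1/q}/\ell^2,\qquad J=\big\lceil\max(2C_0,10)\,(m+\lambda\sqrt m)\big\rceil,\qquad D=\binom{J+m}{m}.$$
Let $\omega_\beta=1$ for the $D$ indices with $|\beta|\le J$, and $\omega_\beta=4^{|\beta|/q}$ otherwise. We claim that
$$\sum_{|\beta|>J}\omega_\beta\phi_\beta(z)^2\le d^{-3},\qquad\sum_{|\beta|>J}\omega_\beta^{-q}\le\tfrac12,\qquad D\le C\lambda^m.\tag{2}$$

The first sum is at most $\sum_{j>J}(C_0m/j)^j\le(C_0m/J)^J$. This is at most $\lambda^{-5\lambda}$ if $m\le\lambda$, and at most $2^{-\lambda^{3/2}}$ otherwise. The second sum is at most $\sum_{j>J}2^{j+m-1}4^{-j}\le1/2$. Finally,
$$D\le\big(e(J+m)/m\big)^m\le\lambda^m\big(C/\lambda+C/\sqrt m\big)^m,$$
and for large $d$ the last factor is bounded uniformly in $m$. This proves (2).

*Scaling.* Let $x$ have rows $x_1,\dots,x_n$. A symmetric matrix with positive entries has a symmetric diagonal scaling with equal row sums [18]. So there are $u_i>0$ such that the Gram matrix $F$ of the vectors $\psi_i=u_i\phi(x_i)$ has all row sums equal to $n$. It follows that $\|F/n\|=1$ and $u_i^2\le F_{ii}\le n$. Moreover, $\bar\psi=\frac1n\sum\psi_i$ is a unit vector with $\langle\psi_i,\bar\psi\rangle=1$ for all $i$.

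Let $\Xi$ be the average of $\psi_1\otimes\dots\otimes\psi_n$ over even permutations of the factors. Then $\Psi(x)=\Xi/\|\Xi\|$, and $\|\Xi\|\ge\langle\Xi,\bar\psi^{\otimes n}\rangle=1$.

*The weighted norm.* Let $F'$ be the Gram matrix of the $\psi_i$ in the inner product with weights $\omega_\beta$. Splitting at degree $J$ writes $F'$ as a sum of two positive semidefinite matrices. The first has rank at most $D$ and is dominated by $F$. The second has trace at most $nd^{-2}$, by (2). The eigenvalues of $F'/n$ therefore satisfy $\mu_1\le1+d^{-2}$ and $\sum_{j>D}\mu_j\le d^{-2}$. By (1),
$$\frac{\operatorname{per}F'}{n!}\le(n+1)^D(1+d^{-2})^n\prod_{j>D}(1-\mu_j)^{-1}\le2(n+1)^D.$$

The $A_n$-invariant tensors have an orthonormal basis indexed by the orbits $o$ of sequences $(\beta_1,\dots,\beta_n)$. Put $\omega_o=\prod_i\omega_{\beta_i}$. Schur's inequality $\det F'\le\operatorname{per}F'$ for positive semidefinite matrices gives
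$$\sum_o\omega_o\Xi_o^2=\frac1{|A_n|}\sum_{\tau\in A_n}\prod_iF'_{i\tau(i)}\le\frac{\operatorname{per}F'+\det F'}{n!}\le4(n+1)^D.$$
Hence $\Psi_o(x)^2\le4(n+1)^D/\omega_o$.

Each multiset of indices gives at most two orbits, so (2) yields
$$\sum_o\omega_o^{-q}\le2(n+1)^D\prod_{|\beta|>J}(1-\omega_\beta^{-q})^{-1}\le4(n+1)^D.$$
The sum in the lemma is thus at most $(4(n+1)^D)^{1+q}$. ∎

#### A.2.2 Information gain for an arbitrary group

Take a decomposition attaining $R(G)$, and let $Y=\prod A_{n_i}\le G$. The features of $\bar k_Y$ are tensor products of those in Lemma 1, so
$$E:=\sum_o\sup_x|\Psi_o(x)|^{2q}\le e^{CR(G)}.$$

Consider $M=\sum v_i^2\Psi(x_i)\Psi(x_i)^\top$ for these features, with $\sum v_i^2=1$. Jensen's inequality gives $\sum_j\mu_j^q\le\sum_oM_{oo}^q\le E$. Also $1=\sum_j\mu_j\le\mu_1^{1-q}E$. Therefore $Z_q(Y)\le E^{1/(1-q)}\le E^2$. Parts 1 and 3 of Proposition 1 now give $\gamma_T^G\le e^{CR(G)}T^q$.

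#### A.2.3 From information gain to sample complexity

We follow [11], keeping track of $d$. First note that
$$\sup_y\big|\log K_G(x,y)-\log K_G(x',y)\big|\le\theta\quad\Longrightarrow\quad\|\Psi(x)-\Psi(x')\|^2\le2\theta.\tag{3}$$
Indeed, taking $y=x$ and $y=x'$ gives $\bar k_G(x,x')\ge e^{-\theta}$. The hypothesis holds with $\theta=d\|x-x'\|_\infty/\ell^2$. Hence $\Psi(\mathcal X)$ has a $1/T$-net of size $\exp(Cd\log(dT))$.

The queries of MVR do not depend on the observations. Let $V=I+\sum_t\Psi(x_t)\Psi(x_t)^\top$ and $\xi=V^{-1}\sum_t\eta_t\Psi(x_t)$. Then
$$\hat f_T(x)-f(x)=-\langle\Psi(x),V^{-1}f\rangle+\langle\Psi(x),\xi\rangle.$$
The first term is at most $Bs_T(x)$ in absolute value. The second is centred Gaussian with variance at most $\sigma^2s_T^2(x)$, and $\|\xi\|^2\le\sum_t\eta_t^2$. The MVR rule gives
$$\max_xs_T^2(x)\le\frac1T\sum_ts_{t-1}^2(x_t)\le\frac{2\gamma_T^G}{T\log2}.$$

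Take a union bound over the net and the $T$ noise variables. With probability at least $1-\delta$,
$$r_T^2\le C\big(B^2+\sigma^2d\log(dT/\delta)\big)\frac{1+\gamma_T^G}{T}\le\epsilon^2S\,e^{CR(G)}\,T^{2q-1},$$
where we used $R(G)\ge\log d$. Choosing $q$ with $1/(1-2q)=1+p$ completes the proof. ∎

### A.3 Proof of Theorem 2: lower bound on sample complexity

#### A.3.1 An explicit construction

Let $W_m\wr S_n$ be the group that permutes $n$ rows and applies an arbitrary signed permutation within each row of length $m$. In particular, $W_n=W_1\wr S_n$.

**Lemma 2.**

*(i) $Z(W_m\wr S_n)\ge Z(W_m)^j/j!$ for every $j\le n$.*

*(ii) Let $\kappa(z,z')=h(z)k_{W_m}(z,z')h(z')$, with $h>0$, have feature map $\phi$. Suppose that $1\le\kappa\le\Lambda$ on a finite set. Suppose that $N$ probability measures $\pi$ on this set have embeddings $u_\pi=\sum_z\pi(z)\phi(z)$ whose directions $e_\pi=u_\pi/\|u_\pi\|$ are pairwise at least $r$ apart. Then*
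$$Z(W_m\wr S_n)\ge\tfrac12\min\big\{N,\ e^{nr^2/4\Lambda}\big\}.$$

*Proof.* If a weighted list of rows has operator $M$, then its $n$-fold product list has operator $M^{\otimes n}$ restricted to symmetric tensors. Concatenating lists adds their operators.

(i) Scale $M$ so that $\mu_1=1$. The restriction of $M^{\otimes n}$ has norm $1$. Its trace is the complete homogeneous symmetric polynomial $h_n(\mu)$, and $h_n(\mu)\ge h_j(\mu)\ge(\sum_i\mu_i)^j/j!$.

(ii) Define
$$M_\pi=\sum_z\frac{\pi(z)}{\langle\phi(z),u_\pi\rangle}\,\phi(z)\phi(z)^\top,$$
so that $M_\pi e_\pi=e_\pi$. Its nonzero eigenvalues are those of the stochastic matrix with entries
$$\kappa(z,z')\pi(z')/\langle\phi(z),u_\pi\rangle\ \ge\ \pi(z')/\Lambda.$$
By this minorisation, all eigenvalues but one are at most $1-1/\Lambda$. Thus $M_\pi\preceq(1-1/\Lambda)I+e_\pi e_\pi^\top/\Lambda$. For $\pi\ne\pi'$, the operator AM–GM inequality [19] gives
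$$\|M_\pi^{1/2}M_{\pi'}^{1/2}\|\le\tfrac12\|M_\pi+M_{\pi'}\|\le1-\frac{r^2}{4\Lambda}.$$

The operator $\sum_\pi M_\pi^{\otimes n}$ has the same norm as the block matrix $[(M_\pi^{1/2}M_{\pi'}^{1/2})^{\otimes n}]$, which is at most $1+Ne^{-nr^2/4\Lambda}$. Its trace on symmetric tensors is at least $N$, because each summand fixes $e_\pi^{\otimes n}$. ∎

**Lemma 3.** *Fix an integer $s\ge1$. For the SE kernel, all large $n$, and $s\le m\le n^{1/(10s)}$,*
$$\log Z(W_m\wr S_n)\ge c\,\frac{\log^{s+1}n}{(\log\log n)^s}.$$
*For the product Matérn kernel and all large $n$, $\log Z(W_n)\ge c\,n^{1/(2\nu+3)}$.*

*Proof.* For the SE kernel, put $J=\lfloor\log n/(40s\log\log n)\rfloor$ and $Q=\lfloor n^{1/20}\rfloor$. Consider the $P=\binom{J+s}{s}$ rows
$$z=\big(\sqrt{t_1/J},\dots,\sqrt{t_s/J},0,\dots,0\big),\qquad J\ge t_1\ge\dots\ge t_s\ge0,\quad t_i\in\mathbb Z.$$
Expanding the exponential shows that, on these rows, $K_{W_m}$ has features
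$$\phi_\beta(z)=\frac{p_\beta(z_1^2,\dots,z_s^2)}{\ell^{2|\beta|}\sqrt{(2\beta)!\,N_\beta}},\qquad\beta_1\ge\dots\ge\beta_s\ge0.$$
Here $p_\beta$ is the monomial symmetric polynomial, and $N_\beta\le m^s$ counts the distinct rearrangements of $(\beta,0,\dots,0)\in\mathbb N^m$. In particular, $\phi_0=1$ and $1\le K_{W_m}\le\Lambda:=e^{s/\ell^2}$.

Take all probability measures on these rows whose weights are multiples of $1/Q$. Their number is at least $(Q/P)^{P-1}\ge\exp(cJ^s\log n)$.

By Lagrange interpolation and symmetrisation, the $p_\beta$ with $\beta_1\le J$ span all functions on the $P$ rows. Two distinct measures therefore give different means to one such $p_\beta$. These means are multiples of $Q^{-1}J^{-sJ}$, so
$$\|u_\pi-u_{\pi'}\|\ge Q^{-1}J^{-sJ}\,C^{-J}(2J)^{-sJ}\,m^{-s/2}\ge n^{-3/20-o(1)}.$$
Each $u_\pi$ has zeroth coordinate $1$ and norm at most $\sqrt\Lambda$, so $\|u_\pi-u_{\pi'}\|\le C\|e_\pi-e_{\pi'}\|$. Apply Lemma 2(ii) with $r=n^{-1/4}$.

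For the Matérn kernel, take $m=1$, $J=\lfloor n^{1/(2\nu+3)}\rfloor$, and the uniform measures on the $2^J-1$ nonempty subsets of $\{1/J,2/J,\dots,1\}$. Given two of them, some point $z$ has mass zero under one and at least $1/J$ under the other. The RKHS of $k_{W_1}$ consists of the even functions in $H^{\nu+1/2}$. A pair of smooth bumps of height $1$ and width $1/J$ at $\pm z$ has norm at most $CJ^\nu$. Testing against this function shows that the directions are $cJ^{-1-\nu}$ apart. Apply Lemma 2(ii) to a constant multiple of $k_{W_1}$. ∎

#### A.3.2 Finding the exchangeable components

For every $n$ we have $Z(W_n)>1$, since $k_{W_n}$ has rank at least two. Together with Lemma 3, this gives $c_0>0$ such that, for either kernel,
$$\varphi(n):=c_0(1+\log n)^{3/2}\le\tfrac12\log Z(W_n)\qquad\text{for all }n\ge1.\tag{4}$$

We use two results from group theory.

- **Maróti [20].** A primitive permutation group of degree $n$ that does not contain $A_n$ has order less than $50n^{\sqrt n}$.
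- **Scott [21].** Suppose that a subgroup of a finite product of nonabelian finite simple groups projects onto every factor. Then the factors fall into classes such that the subgroup is the direct product of one full diagonal subgroup for each class.

Let $G\le W_d$ be arbitrary, and put $L=\log Z(G)$.

**Step 1: an extremal partition.** Consider the $G$-invariant partitions $\mathcal P$ of the coordinates that refine the partition into orbits. Let $H_{\mathcal P}\trianglelefteq G$ consist of the elements mapping each part to itself. Choose $\mathcal P$ to maximise
$$\Phi(\mathcal P)=\sum_{\Delta\in\mathcal P}\varphi(|\Delta|)-\log[G:H_{\mathcal P}],$$
and write $H=H_{\mathcal P}$. The orbit partition has $\Phi>0$, so $\Phi(\mathcal P)>0$. Proposition 1 and (4) give
$$2\sum_\Delta\varphi(|\Delta|)\le\log Z(H)\le L+\log[G:H]\le L+\sum_\Delta\varphi(|\Delta|).$$
Hence
$$\log Z(H)\le2L,\qquad|\mathcal P|\le L/c_0.\tag{5}$$

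**Step 2: large parts carry alternating groups.** Call a part *large* if it has more than $n_0$ elements, where $n_0$ is a sufficiently large constant. In each orbit made of large parts, choose a coarsest $G$-invariant proper refinement of $\mathcal P$, and call its members *blocks*.

Suppose that a large part $\Delta$ consists of $n\ge2$ blocks of size $m$. Its stabiliser in $G$ induces a primitive group $P$ on these blocks, and $H$ induces a normal subgroup $P_0$ of $P$. Since $nm>n_0$,
$$\frac{\varphi(nm)}{\varphi(m)}=\Big(1+\frac{\log n}{1+\log m}\Big)^{3/2}\le\frac{3n}4.$$
This holds because either $n$ is large, or $m$ is large enough that the ratio is close to $1$.

Replace each of the $b$ parts in this orbit by its blocks. The sum in $\Phi$ increases by at least $bn\varphi(m)/4$, and the index is multiplied by at most $|P_0|^b$. Maximality gives
$$\log|P_0|\ge n\varphi(m)/4.$$
Since $|P_0|\le n^n$, this bounds $m$ in terms of $n$, so $n$ is large when $n_0$ is. It also gives $|P|\ge e^{c_0n/4}$. Maróti's bound now forces $P\supseteq A_n$, and the nontrivial normal subgroup $P_0$ contains $A_n$ too.

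**Step 3: assembling rows.** Let $\Gamma$ be the permutation group induced by $H$ on all blocks. Let $\Gamma^+$ be the subgroup that is even on every large part. It contains $[\Gamma,\Gamma]$, so it induces the alternating group on every large part. By Scott's lemma, the large parts fall into classes with $\Gamma^+=\prod_iA_{n_i}$, the $i$-th factor acting diagonally on class $i$.

For $n>6$, every automorphism of $A_n$ is induced by a permutation. We can therefore number the blocks so that $\Gamma^+$ permutes the numbers identically in all parts of a class. The same is true of $\Gamma$, because it normalises $\Gamma^+$ and $A_n$ has trivial centraliser in $S_n$.

A *row* is the union of the blocks of a class that share a number. Class $i$ thus becomes an *array* of $n_i$ rows of some size $m_i$. The group $H$ permutes these rows through a homomorphism $\rho_i:H\to S_{n_i}$.

The classes are the supports of the simple factors of $\Gamma^+$, so $G$ permutes them. Replace by their blocks all parts in class $i$ and in its $G$-translates. Each such class multiplies the index by at most $n_i!$. Writing $m_\Delta$ for the block size in $\Delta$, maximality gives
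$$\sum_{\Delta\text{ in class }i}\varphi(m_\Delta)\le4\log n_i.$$
This bounds both the number of parts in the class and their block sizes, and yields
$$\log m_i\le C(\log n_i)^{2/3},\tag{6}$$
where $C$ depends only on $c_0$. Taking $n_0$ large ensures that $n_i\ge\max(m_i^4,\,2m_i+9)$.

Call these arrays large. Regard every remaining part as a small array, with $n_i=1$, $m_i\le n_0$ and $\rho_i$ trivial. On array $i$, the group $H$ acts as a subgroup of $W_{m_i}\wr S_{n_i}$. Proposition 1 and (5) give
$$\sum_i\log Z(W_{m_i}\wr S_{n_i})\le2L.\tag{7}$$

Each term is at least $cm_i^4$. For bounded $m_i$, this follows from $Z(W_{m_i}\wr S_{n_i})\ge Z(W_{m_in_i})\ge e^{2c_0}$. For large $m_i$, put $j=m_i^4\le n_i$. Then $Z(W_{m_i})\ge j$ by (4), and Lemma 2(i) gives $Z(W_{m_i}\wr S_{n_i})\ge j^j/j!\ge2^{j-1}$. Consequently,
$$\sum_im_i^4\le CL.\tag{8}$$

**Step 4: separating the arrays.** We use the following observation repeatedly.

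(∗) *Suppose that a group maps onto a nonabelian simple group $A$. Then each normal subgroup maps onto $A$ or maps trivially. If finitely many normal subgroups map onto $A$, then so does their intersection.*

The second statement holds because $N\cap N'\supseteq[N,N']$ and $[A,A]=A$.

Let $H^+\le H$ be the preimage of $\Gamma^+$. For an array $j$, let $U_j=H^+\cap\ker\rho_j$, which maps onto $\prod_{i\ne j}A_{n_i}$. For a row $b$ of array $j$, let $U_{j,b}\trianglelefteq U_j$ consist of the elements acting as the identity on the coordinates in $b$.

For fixed $j$, the groups $U_{j,b}$ are conjugate in $H^+$. So for a large array $i\ne j$, either all of them map onto $A_{n_i}$ or all map trivially. In the second case, say that $j$ *spoils* $i$.

The product of the $A_{n_i}$ over the arrays spoiled by $j$ is a quotient of $U_j/U_{j,b}$, which embeds in $W_{m_j}$. Since $|A_n|\ge2^n$ for $n\ge5$ and $|W_m|\le2^{m^2}$,
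$$\sum_{i\text{ spoiled by }j}n_i\le m_j^2.\tag{9}$$
A large array has at most $n_i^2$ coordinates. Hence all spoiled arrays together contain at most $\sum_jm_j^4$ coordinates.

Let $i$ be a large array that is not spoiled. For $j\ne i$, the group $\bigcap_bU_{j,b}$ maps onto $A_{n_i}$, by (∗) applied to $U_j$. This group is the kernel of the action of $H^+$ on array $j$, so it is normal in $H^+$. Applying (∗) to $H^+$, we obtain a subgroup $N$ that acts trivially outside array $i$ and induces $A_{n_i}$ on its rows.

**Step 5: pure permutations of rows.** Let $I$ be a set of $m_i+5$ rows of this array, and let $N_I\le N$ be the preimage of $\mathrm{Alt}(I)$. On each row outside $I$, the group $N_I$ acts through a subgroup of $W_{m_i}$. The composition factors of such a subgroup have order at most $\max(2,m_i!)$, so it cannot map onto $\mathrm{Alt}(I)$. By (∗), the elements of $N_I$ that act trivially outside $I$ still induce $\mathrm{Alt}(I)$.

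Choose two such sets $I,I'$ that share exactly one row $b$. Choose $g,h\in N$ supported on $I$ and $I'$ respectively, both moving $b$ to another row. View them as permutations of the $2d$ signed basis vectors.

Let $\tau$ swap $v$ with $gv$ for every signed basis vector $v$ of row $b$, and fix all others. The maps $g$ and $\tau$ agree on the support of $h$, so $ghg^{-1}=\tau h\tau$. Since $h$ fixes each $gv$,
$$ghg^{-1}h^{-1}=\tau\cdot h\tau h^{-1}=\prod_v(v\ \ gv)(hv\ \ gv).$$
This element of $N$ has order three, cycles three rows, and acts trivially elsewhere. Conjugating within $N$ gives such an element for every triple of rows.

Take such elements $g_1,g_2,\dots$ for the triples $(1,2,3),(1,4,5),\dots$. Use $g_t$ and $g_t^2$ to carry the ordered basis of row $1$ to rows $2t$ and $2t+1$. In these signed bases, each $g_t$ is exactly a 3-cycle of rows. Together they generate the alternating group on the rows involved.

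Thus **every unspoiled large array is a family of $G$ after at most one row is removed.**

#### A.3.3 Completing the proof

By Lemma 3, $Z(G)\ge Z(W_d)\ge64$ for large $d$. Part 4 of Proposition 1 then gives $T^*(G)\ge\sigma^2\epsilon^{-2}e^{L/2}$. It remains to bound $L$ from below.

**(a)** Take the families from Step 5, and make every other coordinate a $1\times1$ family. The other coordinates are those of the small arrays, the removed rows and the spoiled arrays. By (8),
$$w(G)\le\sum_i(2m_i+m_i^4)\le CL.$$
The second term of the maximum follows from $Z(G)\ge Z(W_d)$ and Lemma 3. The third follows from Proposition 1, which gives $Z(G)\ge Z(\{1\})/|G|\ge Z(W_1)^d/|G|$.

**(b)** We may assume that $L\le\log^ad$. The parts of $\mathcal P$ within one orbit have equal size. By (5), every array therefore has at least $c_0d^\alpha/L$ coordinates. So all arrays are large, with $n_i\ge d^{\alpha/2}$ and, by (6), $m_i=d^{o(1)}$. By (9), none is spoiled.

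Apply Lemma 3 to each term of (7), with $s=\min(m_i,a)$. This gives
$$c\sum_i\lambda^{\min(m_i,a)}\log d\le2L\le2\log^ad.$$
For large $d$ this forces $m_i<a$ for all $i$. The decomposition above, together with $m\lambda\le\lambda^m$, now yields
$$R(G)\le\sum_i(\lambda^{m_i}+m_i\lambda)\log d\le CL.\qquad∎$$

### A.4 Proof of Theorem 3: running time

Let $Y=\prod A_{n_i}\le G$ be the subgroup given by the decomposition, and put $\theta=c(\epsilon/B)^2$. We construct a set of candidate points such that every $x\in\mathcal X$ has a candidate $x'$ with
$$\sup_y\big|\log K_Y(x,y)-\log K_Y(x',y)\big|\le C\theta.\tag{10}$$

Rounding all coordinates to multiples of $1/Q$, where $Q=\lceil d/(\theta\ell^2)\rceil$, changes $\log K_Y$ by at most $\theta$. Since $K_Y$ is a product over at most $d$ families, it suffices to approximate each family on this grid with error $C\theta/d$.

For a family with $n\le C\log(d/\theta)$ rows, keep all grid points. For a larger family, define
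$$g_{x,y}(t)=\frac1{n!}\operatorname{per}\big[e^{t\langle x_i,y_j\rangle}\big].$$
The family's kernel is $g_{x,y}(\ell^{-2})$ plus the corresponding determinant divided by $n!$. By Hadamard's inequality, the determinant is at most $C^nn^{n/2}/n!\le\theta/d$ times the permanent in absolute value. So it suffices to approximate $g_{x,y}(\ell^{-2})$.

Barvinok's theorem [15, Theorem 1.2], after rescaling, states the following. For $0<b_1<b_2$ there is $b_3>0$, independent of $n$, such that a matrix whose entries have real part in $[b_1,b_2]$ and imaginary part in $[-b_3,b_3]$ has nonzero permanent. Hence $g_{x,y}$ has no zeros in an open rectangle $\Omega\supset[0,\ell^{-2}]$ that depends only on $m$ and $\ell$. On $\Omega$ we also have $|g_{x,y}|\le e^{Cn}$.

Let $\chi$ map the unit disc conformally onto $\Omega$, with $\chi(0)=0$, and put $\varrho=|\chi^{-1}(\ell^{-2})|<1$. The function $\log g_{x,y}\circ\chi$ vanishes at $0$ and has real part at most $Cn$. By Carathéodory's inequality, its Taylor coefficients are at most $2Cn$ in absolute value.

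The $j$-th Taylor coefficient of $g_{x,y}$ is a polynomial of degree $j$ in $x$, symmetric in the rows. It is therefore determined by $y$ and the power sums $\sum_ix_i^\beta$ with $|\beta|\le j$. If $x$ and $x'$ share all power sums up to degree $J$, the two logarithms share their Taylor coefficients up to degree $J$, and so
$$\big|\log g_{x,y}(\ell^{-2})-\log g_{x',y}(\ell^{-2})\big|\le Cn\varrho^J.$$
This is at most $\theta/d$ for $J=\lceil C\log(d/\theta)\rceil$.

We keep one grid point for each attainable vector of power sums. There are at most $(J+1)^m$ sums, and each is an integer multiple of $Q^{-J}$ in $[-n,n]$. So there are at most $\exp(C\log^{m+2}(d/\theta))$ vectors. Dynamic programming lists them within a bound of the same form, by adding one row at a time and storing one representative of each vector. Taking products over the families gives $N\le\exp(Cr\log^{m+2}(d/\theta))$ candidates satisfying (10).

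Since $K_G(x,y)$ is the average of $K_Y(x,gy)$ over $g\in G$, the bound (10) also holds for $K_G$. By (3) and the choice of $\theta$, some candidate is $\epsilon/2$-optimal for $f$. Query each candidate $\lceil C\sigma^2\epsilon^{-2}\log(N/\delta)\rceil$ times, and report the one with the largest empirical mean. With probability at least $1-\delta$ all these means are accurate to $\epsilon/4$, and then $r_T\le\epsilon$. ∎
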